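# Finite Penalty Terms and the Exact Order of Regret in Bandit Convex Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** A bounded convex objective changes from trial to trial according to a sequence fixed in advance, and in each of $T$ trials only its value at one feasible point is observed. We show that on every convex body of fixed dimension the minimax expected regret has exact order $\sqrt{T\log T}$. The upper bound, whose constant depends on the dimension, comes from a concave penalty term which stays finite on the boundary. The lower bound holds even for linear objectives, on every compact convex semialgebraic set other than a polytope. For linear objectives in dimension $n\ge2$, together with known upper bounds, it determines the regret up to absolute constants. The order is $\sqrt{nT\log(T/n)}$ on the Euclidean ball and $n\sqrt{T\log(T/n^2)}$ on the worst set, once the argument of the logarithm exceeds an absolute constant.

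## 1. Introduction

Interior penalty terms are of two kinds. Those of FIACCO and McCORMICK [10] become infinite at the boundary. FALK [9] proposed instead to minimize $\Phi-r\pi$ with a concave term $\pi$ which remains finite, in the expectation of better behavior near the boundary. This raises two questions: what does a finite term gain, and when is growth at the boundary unavoidable?

Both questions can be given precise answers when the objective changes at every trial and is evaluated only once. This is known as *bandit* optimization, and the accumulated excess cost is called the *regret*. The usual regret bound for a penalty method has the form $rH+\kappa T/r$, where $H$ is the height of the penalty term.

An infinite term, such as the self-concordant barrier used by ABERNETHY, HAZAN and RAKHLIN [1], must be cut off near the boundary. This gives it a height of order $\log T$. On a simplex, by contrast, the finite square-root term that arises from the work of AUDIBERT and BUBECK [2] removes every logarithm.

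For linear objectives, BUBECK, CESA-BIANCHI and KAKADE [3] obtained regret of order $n\sqrt{T\log T}$ on general sets and $\sqrt{nT\log T}$ on the ball. The known lower bounds have orders $n\sqrt T$ [7, 21] and $\sqrt{nT}$ [12].

For convex objectives, regret $\sqrt T$ up to logarithms was established in [4, 5]. The best dependence on $T$ known to us is $\sqrt T\log T$, due to BUBECK, DEKEL, KOREN and PERES [4] on an interval and to LATTIMORE [14] in general. Recent lower bounds [18] improve the dependence on the dimension, but remain of order $\sqrt T$ in the number of trials.

We close these gaps in $T$.

* For convex objectives the order is $\sqrt{T\log T}$ on every convex body of fixed dimension. Both bounds are improved (Theorems 4 and 6).
* For linear objectives in dimension $n\ge2$, the logarithms in [3] are necessary when $T$ is large compared with the dimension (Theorem 7).
* Among compact convex semialgebraic sets, linear objectives allow regret $O(\sqrt T)$ exactly on the polytopes (Theorem 8).

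Several ingredients are borrowed. Theorem 1 is a version of a result of LATTIMORE and GYÖRGY [15], which builds on the information ratio of RUSSO and VAN ROY [19] and its extension to general potentials in [16]. Exploring level sets by means of chords goes back to [5, 14]. A single stage of our lower bound rests on SHAMIR's observation [20] that information about a quadratic is paid for in regret. We combine it with the van Trees inequality [11], as KESKIN and ZEEVI [13] do for pricing. LI, WANG and ZHOU [17] obtained logarithmic lower bounds from a construction in stages, but their feasible set changes with time.

The new elements are the penalty term of Section 4 and the joining of $\log T$ stages over one fixed feasible set in Section 5. Section 2 fixes the problem and Section 3 describes the method. Section 6 records its limitations, and Section 7 treats the feasible region of Falk's example.

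## 2. Definitions and Assumptions

Let $S\subset E^n$ be compact and let $\mathcal F$ be a class of functions on $S$. A sequence $\Phi_1,\dots,\Phi_T\in\mathcal F$ is fixed in advance. A *method* selects $x_t\in S$ as a measurable function of a random seed and the numbers $\Phi_1(x_1),\dots,\Phi_{t-1}(x_{t-1})$. The minimax regret is

$$R_T=\inf_{\text{method}}\ \sup_{\Phi_1,\dots,\Phi_T}\Big\{\mathbf E\sum_t\Phi_t(x_t)-\inf_{x\in S}\sum_t\Phi_t(x)\Big\}.$$

We write $R_T^{\rm cvx}(S)$ when $\mathcal F$ consists of all convex functions $S\to[-1,1]$. We write $R_T^{\rm lin}(S)$ when it consists of all linear functions $c^{\mathsf T}x$ with $|c^{\mathsf T}x|\le1$ on $S$.

Two bounds from [3] will be used, in which $C_0$ is an absolute constant. If $S$ has $N$ points, then

$$R_T^{\rm lin}(S)\le C_0\sqrt{nT\log N}.\tag{2.1}$$

For the Euclidean unit ball $B$, and all $0<\delta<1$ and $0<\eta\le1/(2n)$,

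$$R_T^{\rm lin}(B)\le C_0\{\delta T+\eta^{-1}\log(1/\delta)+\eta nT\}.\tag{2.2}$$

Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\lVert x\rVert_D$ | norm whose unit ball is the symmetric convex body $D$ |
| $(t)_+$ | $\max\{t,0\}$ |
| $\mu(\phi)$ | mean of the function $\phi$ under the distribution $\mu$ |
| $\asymp$ | equality up to absolute constant factors |

A convex body is a compact convex set with interior. The quantity $R_T^{\rm cvx}$ is affinely invariant, so by John's theorem we may assume $B\subset S\subset nB$ when studying it.

## 3. The General Approach

Let $G$ be a finite set, $\mathcal P$ the simplex of distributions on $G$, and $\mathcal F$ a compact set of functions $G\to[0,1]$. By a *penalty term of height $H$* we mean an upper semicontinuous concave function $\pi:\mathcal P\to[0,H]$. Unlike Falk, we do not ask that it vanish on the boundary. For $r>0$ and $u\in E^G$, define the *auxiliary function*

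$$\varrho(u)=\min_{\mu\in\mathcal P}\{u^{\mathsf T}\mu-r\pi(\mu)\}.$$

It is finite and concave, and conjugate duality gives

$$\inf_u\{u^{\mathsf T}\mu-\varrho(u)\}=r\pi(\mu).\tag{3.1}$$

Consider a random pair $(F,X)$ taking finitely many values in $\mathcal F\times G$, and let $\mu$ be the law of $X$. For $a\in G$, draw a bit which, given $(F,X)$, equals $1$ with probability $F(a)$. Let $\mu^a$ be the conditional law of $X$ given this bit, and put

$$I(a)=\pi(\mu)-\mathbf E\pi(\mu^a).$$

Since $\mathbf E\mu^a=\mu$, we have $I(a)\ge0$.

**Theorem 1** (cf. [15]). *Suppose that for every such pair there is a $q\in\mathcal P$ with*

$$\sum_aq_a\{\mathbf E[F(a)-F(X)]-rI(a)\}\le\kappa/r.\tag{3.2}$$

*Then the minimax regret for $\mathcal F$ on $G$ is at most $rH+\kappa T/r$.*

*Proof.* The functions $\Psi_x(u)=u_x-\varrho(u)$ are convex and nonnegative, and $\Psi_x(0)\le rH$. Fix $u$. For strictly positive $q\in\mathcal P$ and vectors $v_{a0},v_{a1}\in E^G$, set

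$$\Gamma(q,v;F,x)=\sum_aq_a\Big\{F(a)-F(x)+F(a)\Psi_x\Big(\frac{v_{a1}}{q_a}\Big)+(1-F(a))\Psi_x\Big(\frac{v_{a0}}{q_a}\Big)\Big\}-\Psi_x(u).$$

This is continuous and convex in $(q,v)$. The mean $\mathbf E\Gamma(q,v;F,X)$ depends linearly on the vector $(\mu_x,\mathbf E[F1_{X=x}])_{x\in G}$, which ranges over a compact convex set.

For a given law of $(F,X)$, (3.1) shows that $\mathbf E\Psi_X(u)\ge r\pi(\mu)$. Applying (3.1) also to each conditional law, we see that $\inf_v\mathbf E\Gamma$ is at most the left side of (3.2). That side is continuous in $q$. Sion's minimax theorem therefore gives

$$\inf_{q,v}\max_{F,x}\Gamma(q,v;F,x)\le\kappa/r.\tag{3.3}$$

The method starts at $u=0$. In each trial it solves (3.3) to within $\delta>0$ and draws $a$ from $q$. It then draws a bit $y$ with mean $\Phi_t(a)$ and replaces $u$ by $v_{ay}/q_a$. When the inequalities $\Gamma\le\kappa/r+\delta$ are added in expectation, the terms $\Psi_x$ telescope. The regret against any $x$ is thus at most $rH+T(\kappa/r+\delta)$. Let $\delta\to0$. ∎

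## 4. The Structure of the Penalty Term

Throughout this section $B\subset S\subset nB$ and $T\ge3$. The objectives are rescaled to take values in $[0,1]$. The letter $C$ denotes constants which depend only on $n$, unless otherwise stated.

Put $S'=(1-1/T)S$. Every point of $S'$ is the center of a ball of radius $1/T$ in $S$, so the objectives are $T$-Lipschitz on $S'$. Let $G\subset S'$ be a $T^{-2}$-net with $\log|G|\le C\log T$. Shrinking a point of $S$ into $S'$ and rounding it to $G$ raises each objective by at most $2/T$. Working on $G$ therefore adds at most $2$ to the regret.

We take $\mathcal F$ to be the class of all convex $T$-Lipschitz functions $S'\to[0,1]$. Its restrictions to $G$ form a compact set.

A *frame* is a pair $(c,D)$, where $c\in E^n$ and $D$ is a convex body, symmetric about the origin, which contains $B/T$. Its *excess function* is

$$\ell_{c,D}(x)=(\|x-c\|_D-1)_+.$$

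Set

$$\gamma=\frac1{8n},\qquad L_k=2^{1+\gamma k},\qquad m_k=(5L_k^2)^n\qquad(k=0,1,\dots).$$

For each frame and each $k$, fix a partition of $G\cap(c+L_kD)$ into at most $m_k$ *cells* $A$, each of $D$-diameter at most $1/L_k$. The usual packing bound shows that this is possible. Define

$$\pi_k(\mu)=\inf_{(c,D)}\Big\{\log\frac{\operatorname{vol}D}{\operatorname{vol}(B/T)}+2^k\mu(\ell_{c,D})+m_k^{-1/2}\sum_A\sqrt{\mu(A)}\Big\},\tag{4.1}$$

$$\pi(\mu)=-\sum_x\mu_x\log\mu_x+\sum_{k\ge0}2^{-k/8}\pi_k(\mu).\tag{4.2}$$

The first two terms in (4.1) fit the frame to all of $\mu$ except a tail of mass about $2^{-k}$. The third lies in $[0,1]$ and is sensitive to changes in that tail.

Each $\pi_k$ is an infimum of nonnegative continuous concave functions. The frame $(0,nB)$ shows that $\pi_k\le n\log(nT)+1$. Hence $\pi$ is a penalty term of height $C\log T$.

For a pair $(F,X)$ as in Section 3, write

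$$f=\mathbf EF,\qquad f_x=\mathbf E[F\mid X=x],\qquad d_x=f-f_x,$$

with $f_x=f$ if $\mu_x=0$. Entropy alone would give the next estimate with $\gamma=0$. The positive exponent is what will make a sum over $k$ converge.

**Theorem 2.** *Let $\Lambda\ge1$ and $k\ge0$. Let $(c',D')$ be a frame, and let $\phi:G\to[0,1]$ be $1$-Lipschitz for $\|\cdot\|_{D'}$. If*

$$\mu(\ell_{c',D'})\le\Lambda2^{-k}\qquad\text{and}\qquad\mu(\phi)\le\Lambda2^{-k},$$

*then for every $a\in G$*

$$\Big(\sum_x\mu_x\phi(x)d_x(a)\Big)^2\le C\,2^{-(1+\gamma)k}I(a).$$

*Here and in the proof, $C$ depends only on $n$ and $\Lambda$.*

*Proof.* Let $(c,D)$ come within $\delta\in(0,1]$ of the infimum (4.1). The sum of its first two terms exceeds that of any other frame by at most $2$. Put $\tau=2^k\mu(\ell_{c,D})$. Since $\ell_{c,2D}\le\frac12\ell_{c,D}$, comparison with $(c,2D)$ gives $\tau\le2n\log2+4$.

We first show that

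$$\|v\|_{D'}\le C\|v\|_D\quad\text{for all }v.\tag{4.3}$$

The mean of $\ell_{c,D}+\ell_{c',D'}$ is at most $\tau+\Lambda$. Hence there is a point $c''$ for which both $\|c''-c\|_D$ and $\|c''-c'\|_{D'}$ are at most $b=1+\tau+\Lambda$. With $D''=(1+b)(D\cap D')$, the triangle inequality gives

$$\ell_{c'',D''}\le\ell_{c,D}+\ell_{c',D'}.$$

Comparison with the frame $(c'',D'')$ yields

$$\operatorname{vol}D\le e^{\Lambda+2}\operatorname{vol}D''\le C\operatorname{vol}(D\cap D').$$

Now let $\|v\|_D=1$ and $\|v\|_{D'}=s$. The translates of $D\cap D'$ by $3jv/s$, for integers $0\le j\le s/3$, are disjoint and lie in $2D$. Comparing volumes gives $s\le C$, which is (4.3).

Next we bound $I(a)$ from below. Every summand of (4.2) is concave, and so contributes a nonnegative amount. By Pinsker's inequality the entropy gives

$$I(a)\ge2\sum_x\mu_xd_x(a)^2.\tag{4.4}$$

For a cell $A$ of positive mass, let $p=f(a)$, $p_A=\mathbf E[F(a)\mid X\in A]$ and $d_A=p-p_A$. By Bayes' rule,

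$$\mathbf E\sqrt{\mu^a(A)}=\sqrt{\mu(A)}\Big\{\sqrt{pp_A}+\sqrt{(1-p)(1-p_A)}\Big\}\le\sqrt{\mu(A)}\,\big(1-\tfrac12d_A^2\big).$$

Use the same frame $(c,D)$ to bound $\pi_k(\mu^a)$ from above. The first two terms of (4.1) are unchanged in expectation, and so

$$\sum_A\sqrt{\mu(A)}\,d_A^2\le2m_k^{1/2}\big(2^{k/8}I(a)+\delta\big)\le C2^{k/4}(I(a)+\delta).\tag{4.5}$$

Let $\tilde\phi$ equal $\phi_A=\min_A\phi$ on each cell $A$, and let it vanish outside the cells. By (4.3), $0\le\phi-\tilde\phi\le\min\{\phi,C/L_k\}$ on the cells. Outside them $\ell_{c,D}\ge L_k/2$, so the mass there is at most $2\tau2^{-k}/L_k$. Consequently

$$\mu\big((\phi-\tilde\phi)^2\big)\le C2^{-k}/L_k.$$

By (4.4) and the Cauchy–Schwarz inequality, the function $\phi-\tilde\phi$ satisfies the asserted estimate.

For $\tilde\phi$, note that $\phi_A\le1$ implies

$$\sum_A\phi_A^2\mu(A)^{3/2}\le\sum_A(\phi_A\mu(A))^{3/2}\le\mu(\phi)^{3/2}.$$

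The Cauchy–Schwarz inequality and (4.5) now give

$$\Big(\sum_A\phi_A\mu(A)d_A\Big)^2\le C2^{-5k/4}(I(a)+\delta).$$

Since $\gamma\le1/4$, it remains only to add the two parts and let $\delta\to0$. ∎

We now express the regret through functions of the kind occurring in Theorem 2. Let $f\in\mathcal F$ have a minimizing point $o$, and let $\varepsilon\ge1/T$. Define

$$S_k=\{x\in S':f(x)\le f(o)+2^k\varepsilon\},\qquad D_k=S_k-S_k,\qquad t_k(x)=\|x-o\|_{D_k}.$$

Convexity gives $S_0\supset o+(S'-o)/T$ and $S_{k+1}\subset o+2(S_k-o)$. Therefore

$$B/T\subset D_k\subset D_{k+1}\subset2D_k,\qquad t_{k+1}\le t_k\le2t_{k+1}.$$

With $\chi(t)=\min\{1,(5-t)_+\}$, put

$$\psi_0=\chi(t_0),\qquad\psi_k=\chi(t_k)-\chi(t_{k-1})\quad(k\ge1),\qquad W=\sum_k2^k\psi_k.$$

On $S'$ the functions $\psi_k$ are nonnegative, only finitely many are nonzero, and their sum is $1$. Each $\psi_k$ is $3$-Lipschitz for $\|\cdot\|_{D_k}$. Where $\psi_k>0$ we have $t_k<5$, and also $t_k>2$ if $k\ge1$.

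We shall need the inequality

$$\ell_{o,5D_k}\le2^{-k}W\quad\text{on }S'.\tag{4.6}$$

To see it, suppose that $t_k(x)\ge5$, and let $j>k$ be the first index with $t_j(x)<5$. Then $\psi_i(x)=0$ for $i<j$, so $W(x)\ge2^j\ge2^kt_k(x)/5$.

**Theorem 3.** *For each $k$ there is a list $\mathcal A_k$ of at most $C$ pairs $(a,\phi)$, empty if $\psi_k\equiv0$, with the following properties. The point $a$ lies in $S_k$. The function $\phi$ on $S'$ has constant sign, satisfies $|\phi|\le C\psi_k$, and is $C$-Lipschitz for $\|\cdot\|_{D_k}$. For every convex function $g$ on $S'$ and every $x\in S'$,*

$$f(o)-g(x)\le(C-W(x))\,\varepsilon+\sum_k\sum_{(a,\phi)\in\mathcal A_k}\phi(x)\,(f(a)-g(a)).\tag{4.7}$$

*Proof.* Fix $k$ and measure distances by $\|\cdot\|=\|\cdot\|_{D_k}$. By John's theorem, $S_k$ contains a simplex with vertices $a_1,\dots,a_{n+1}$ which in turn contains a set $c+\omega D_k$, where $\omega=1/(2n^2)$. The barycentric coordinates $\beta_1,\dots,\beta_{n+1}$ of this simplex are $(1/\omega)$-Lipschitz.

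Take $z\in S'$ with $\psi_k(z)>0$, so that $\|z-c\|\le6$. We choose a point $a_0=c+\alpha(z-c)\in S_k$ as follows.

If $k=0$, take $\alpha=\omega/6$. If $k\ge1$, then $t_k(z)>2$, so $z$ has distance at least $1$ from $S_k$. In this case let $a_0$ be the last point of the segment $[c,z]$ in $S_k$. By continuity $f(a_0)=f(o)+2^k\varepsilon$. In both cases $\omega/6\le\alpha\le5/6$.

For $x\in S'$ write

$$a_0=\alpha x+(1-\alpha)y(x),\qquad y(x)=c-\frac{\alpha}{1-\alpha}(x-z),$$

and define the affine functions

$$w_0=\frac1\alpha,\qquad w_l(x)=-\frac{1-\alpha}{\alpha}\,\beta_l(y(x))\quad(1\le l\le n+1).$$

They are $C$-Lipschitz and their sum is $1$.

Suppose that $\|x-z\|\le\eta$, where $\eta=\omega/5$. Then $y(x)$ lies in the simplex, so $|w_l(x)|\le C$ for all $l$ and $w_l(x)\le0$ for $l\ge1$. Convexity gives $g(x)\ge\sum_lw_l(x)g(a_l)$, that is,

$$f(o)-g(x)\le-\sum_lw_l(x)(f(a_l)-f(o))+\sum_lw_l(x)(f(a_l)-g(a_l)).\tag{4.8}$$

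All the points $a_l$ lie in $S_k$. The first term on the right is therefore at most $-2^k\varepsilon$ if $k\ge1$, and at most $C\varepsilon$ if $k=0$.

Choose an $\eta/2$-net $z_1,z_2,\dots$ of the set $\{x\in S':\psi_k(x)>0\}$, consisting of at most $C$ of its points. Put

$$b_i(x)=(\eta-\|x-z_i\|)_+,\qquad\theta_i=\frac{b_i}{\max\{\eta/2,\sum_jb_j\}}.$$

The functions $\theta_i$ are $C$-Lipschitz and sum to $1$ wherever $\psi_k>0$. Carry out the construction above at each $z_i$, and let $\mathcal A_k$ consist of all the resulting pairs $(a_l,\psi_k\theta_iw_l)$. They have the stated properties. Multiplying (4.8) by $\psi_k(x)\theta_i(x)$ and summing over $i$ and $k$ gives (4.7). ∎

**Theorem 4.** *For every convex body $S\subset E^n$ and every $T\ge3$,*

$$R_T^{\rm cvx}(S)\le C(n)\sqrt{T\log T}.$$

*Proof.* Let $r=\sqrt{T/\log T}$. We verify (3.2) with $\kappa=C$. Fix $(F,X)$ and apply Theorem 3 to $f=\mathbf EF$, with a number $\varepsilon\ge1/r\ge1/T$ to be chosen. Write $\bar a$ for a point of $G$ nearest to $a$.

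For each pair $(a,\phi)\in\mathcal A_k$, place the probability

$$p_k=c_12^{-(1+\gamma/2)k}$$

on $\bar a$. Here $c_1>0$ depends only on $n$ and is so small that $\sum_k|\mathcal A_k|2^kp_k\le1$. Place the remaining probability on $\bar o$. The resulting distribution $q$ satisfies

$$\sum_aq_af(a)\le f(o)+\varepsilon+1/T.$$

Now put $g=f_x$ in (4.7) and average with respect to $\mu$. Replacing each $a$ by $\bar a$ causes a total error of at most $C/T\le C\varepsilon$, because the functions $|\phi|$ sum to at most $C$. We obtain

$$\sum_aq_a\mathbf E[F(a)-F(X)]\le(C_1-\mu(W))\,\varepsilon+\sum_k\sum_{(a,\phi)\in\mathcal A_k}\Big|\sum_x\mu_x\phi(x)d_x(\bar a)\Big|,\tag{4.9}$$

where $C_1\ge1$ depends only on $n$.

Doubling $\varepsilon$ replaces $(\psi_0,\psi_1,\psi_2,\dots)$ by $(\psi_0+\psi_1,\psi_2,\psi_3,\dots)$. It therefore reduces $\mu(W)$ by a factor of at most $2$. Moreover $W\equiv1$ once $\varepsilon\ge1$.

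Choose the first $\varepsilon$ in the sequence $1/r,2/r,4/r,\dots$ for which $\mu(W)\le2C_1$. Either $\varepsilon=1/r$ or $\mu(W)>C_1$. In both cases the first term on the right of (4.9) is at most $C_1/r$.

With $\Lambda=2C_1$ we have $\mu(\psi_k)\le\Lambda2^{-k}$ and, by (4.6), $\mu(\ell_{o,5D_k})\le\Lambda2^{-k}$. Theorem 2 thus applies to $|\phi|/C$ with the frame $(o,5D_k)$. For each pair in $\mathcal A_k$ it gives

$$\Big|\sum_x\mu_x\phi(x)d_x(\bar a)\Big|-rp_kI(\bar a)\le C2^{-(1+\gamma)k/2}\sqrt{I(\bar a)}-rp_kI(\bar a)\le\frac{C\,2^{-\gamma k/2}}{r}.$$

Summing over all pairs and all $k$ proves (3.2). By Theorem 1 the regret is at most $Cr\log T+CT/r+2$, which has the required order. ∎

## 5. The Necessity of the Logarithm

The lower bound divides the trials into stages. In each stage the objective is steeper than before and its minimizing point moves by a smaller amount. Every stage then presents a new problem of the same difficulty, while one fixed point is nearly optimal in all of them.

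For $s\ge2$, let $g_s$ be the probability density proportional to $(1-u^2)_+^s$. It is continuously differentiable on $E^1$, and its Fisher information is

$$\int\frac{(g_s')^2}{g_s}=\frac{s(2s+1)}{s-1}\le5s.$$

In particular, $g_2$ has Fisher information $10$. Its variance is $1/7$.

Let $Z$ be the unit ball of $E^p$. Suppose that for each $z\in Z$ and $\lambda\in[0,1]$ we are given a random member $\Phi$ of $\mathcal F$ such that, for every $x\in S$,

$$\Phi(x)\ \text{ has the law of }\ m(\lambda)+\lambda\Delta(x,z)+\sigma(x)\xi,\tag{5.1}$$

where $\xi$ has density $g_s$. Assume that $\sigma\ge0$ and that $\Delta$ is bounded and continuously differentiable in $z$. Assume further that there are constants $0<a\le b$ and $J>0$, a bounded measurable map $\zeta:S\to E^p$, and a map $X:Z\to S$ with

$$\begin{aligned}
&\text{a)}\quad\Delta(x,z)\ge a|z-\zeta(x)|^2,\\
&\text{b)}\quad\Delta(X(z'),z)\le b|z-z'|^2,\\
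&\text{c)}\quad5s\,|\nabla_z\Delta(x,z)|^2\le J\sigma(x)^2\Delta(x,z).
\end{aligned}\tag{5.2}$$

**Theorem 5.** *Under (5.1) and (5.2), put $\beta=10\sqrt{b/a}$. If $L$ is an integer with $1\le L\le T$ and $\beta^{7L}\le aJT/p^2$, then*

$$R_T\ge\frac p6\sqrt{\frac{aLT}{J}}.$$

*The same bound holds on some subset of $S$ with at most $\beta^{3Lp}$ points.*

*Proof.* Let $\tau=\lfloor T/L\rfloor\ge T/(2L)$, and put

$$V=p\sqrt{a\tau/J},\qquad\lambda_j=\frac{10p\beta^{2j}}{\sqrt{aJ\tau}}\qquad(1\le j\le L).$$

Since $200L\beta^{4L}\le\beta^{7L}$, we have $\lambda_j\le1$. Let

$$z_0=0,\qquad z_j=z_{j-1}+p^{-1/2}\beta^{-j}w_j,$$

where all coordinates of the vectors $w_j\in E^p$ are independent with density $g_2$. The points $z_j$ lie in the interior of $Z$.

Stage $j$ consists of $\tau$ trials whose objectives are drawn independently with parameters $(z_j,\lambda_j)$. Any remaining trials use $\lambda=0$. The entire sequence is drawn in advance. Fix a method and set

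$$V_j=\lambda_j\sum_{t\text{ in stage }j}\mathbf E\Delta(x_t,z_j).$$

We claim that $V_j\ge V/2$. Condition on the seed, on $z_1,\dots,z_{j-1}$, and on the earlier stages. Let $\nu$ be the conditional density of $z=z_j$.

If $\sigma(x_t)>0$, the observation is equivalent to

$$y_t=h_t(z)+\xi_t,\qquad h_t(z)=\lambda_j\Delta(x_t,z)/\sigma(x_t),$$

where $\xi_t$ has density $g_s$ given $z$ and the past. If $\sigma(x_t)=0$, then by (5.2c) the observation is a known constant. We then put $h_t=0$ and let $y_t=\xi_t$ be an independent dummy variable.

Each $x_t$ is a function of the preceding $y$'s, and the joint density of $z$ and the $y$'s of the stage is

$$P(z,y)=\nu(z)\prod_tg_s(y_t-h_t(z)).$$

Its score is

$$U=\nabla_z\log P=\nabla\log\nu(z)-\sum_t\frac{g_s'(\xi_t)}{g_s(\xi_t)}\nabla h_t(z).$$

Each factor $g_s'(\xi_t)/g_s(\xi_t)$ has mean zero given $z$ and the past, so the summands are orthogonal. Using (5.2c) and averaging over the conditioning, we find

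$$\mathbf E|U|^2\le10p^2\beta^{2j}+J\lambda_jV_j=J\lambda_j(V+V_j).$$

For fixed $y$, the function $P(\cdot,y)$ is nonnegative and continuously differentiable with compact support. Integration by parts in $z$ gives $\mathbf E[(\zeta(x_t)-z_j)^{\mathsf T}U]=p$. By the Cauchy–Schwarz inequality,

$$\mathbf E|\zeta(x_t)-z_j|^2\ge\frac{p^2}{J\lambda_j(V+V_j)}.$$

Summing over the stage and using (5.2a), we obtain $V_j(V+V_j)\ge a\tau p^2/J=V^2$. The claim follows.

Now take a $\beta^{-L-1}$-net $Z'\subset Z$ with at most $(3\beta^{L+1})^p\le\beta^{3Lp}$ points, and let $z'$ be a point of $Z'$ nearest to $z_L$. For every $j\le L$,

$$\mathbf E|z'-z_j|^2\le2\beta^{-2L-2}+\frac27\sum_{i>j}\beta^{-2i}\le\frac73\beta^{-2j-2}.$$

By (5.2b), the fixed point $X(z')$ satisfies

$$\lambda_j\tau\,\mathbf E\Delta(X(z'),z_j)\le\frac{70b}{3a\beta^2}V<\frac V4.$$

The terms $m(\lambda)$ are common to all points, and the noise has mean zero. The expected regret against $X(z')$ is therefore at least

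$$\frac{LV}4\ge\frac p6\sqrt{\frac{aLT}{J}}.$$

Some realization of the sequence forces at least this regret. The argument is unchanged if the method and the comparison point are both confined to $X(Z')$. ∎

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for every convex body $S\subset E^n$ and every $T\ge Cn^7$,*

$$R_T^{\rm cvx}(S)\ge c\,n\sqrt{T\log T}.$$

*Convex quadratic objectives suffice.*

*Proof.* Assume $B\subset S\subset nB$. Take $p=n$, $s=2$, and

$$a=b=\frac1{2(n+1)^2},\qquad\Delta=a|x-z|^2,\qquad\Phi=\lambda\Delta+\xi/2.$$

Then $|\Phi|\le1$, and (5.2) holds with $\zeta$ and $X$ the identity and $J=160a$. Since $aJ/p^2\ge(n+1)^{-6}$, Theorem 5 applies with $L\asymp\log T$. ∎

Together, Theorems 4 and 6 give the exact order for convex objectives in fixed dimension. We turn to linear objectives, for which the curvature must come from the feasible set.

**Theorem 7.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$.*

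a) *If $T\ge Cn$, then $R_T^{\rm lin}(B)\asymp\sqrt{nT\log(T/n)}$.*

b) *If $T\ge Cn^2$ and $C^n\le N\le\infty$, then*

$$\sup_SR_T^{\rm lin}(S)\asymp\sqrt{nT\min\{\log N,\ n\log(T/n^2)\}},$$

*where $S$ ranges over the compact subsets of $E^n$ with at most $N$ points. For $N=\infty$ this order is attained by a convex set.*

*Proof.* a) For the upper bound, use (2.2) with $\delta=\sqrt{n/T}$ and $\eta=\sqrt{\log(T/n)/(nT)}$.

For the lower bound, let $p=n-1$ and $X(z)=\big(z/2,\sqrt{1-|z|^2/4}\big)$. This is a unit vector, and the derivative of $X$ has norm at most $1$. Let $\Xi$ have density proportional to $(1-|\Xi|^2)^2$ on $B$. Then $\Xi^{\mathsf T}x$ has the law of $|x|\xi$, with $s=(n+3)/2$. The objective

$$\Phi(x)=\tfrac12(\Xi-\lambda X(z))^{\mathsf T}x$$

is bounded by $1$ on $B$. It satisfies (5.1) with

$$m(\lambda)=-\lambda/2,\qquad\Delta=\tfrac12(1-X(z)^{\mathsf T}x),\qquad\sigma(x)=|x|/2.$$

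We have $\Delta\ge\frac14|x-X(z)|^2$, with equality when $|x|=1$. This gives (5.2a) and (5.2b) with $a=1/16$ and $b=1/4$, where $\zeta(x)$ is twice the vector of the first $n-1$ coordinates of $x$.

For $x\ne0$, let $\vartheta$ be the angle between $x$ and $X(z)$. The range of the derivative of $X$ is orthogonal to $X(z)$, so $|\nabla_z\Delta|^2\le\sigma(x)^2\sin^2\vartheta$. Considering the two signs of $\cos\vartheta$ shows that

$$\sin^2\vartheta\le2(1-|x|\cos\vartheta)=4\Delta.$$

Hence (5.2c) holds with $J=10(n+3)$, and it is trivial at $x=0$. Theorem 5 applies with $L\asymp\log(T/n)$ and gives the result.

b) In the norm on the span of $S$ whose unit ball is $\operatorname{conv}(S\cup-S)$, the objectives are $1$-Lipschitz, and $S$ has a $\delta$-net with at most $(3/\delta)^n$ points. The upper bound follows by applying (2.1) either to $S$ itself or to this net with $\delta=n/\sqrt T$.

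For the lower bound when $n\ge3$, take $p=n-2$ and

$$S=\{(v,y,1):v\in E^p,\ |v|^2\le y\le1\},\qquad\Delta=\tfrac18(y-2z^{\mathsf T}v+|z|^2).$$

With $s=2$, the function $\Phi=\lambda\Delta+\xi/2$ is bounded by $1$. It is the restriction of a linear function, because the last coordinate equals $1$ on $S$. Conditions (5.2) hold with $\zeta=v$, $X(z)=(z,|z|^2,1)$, $a=b=1/8$ and $J=20$. When $n=2$, use the disk of part a).

In both cases $p\asymp n$, and $a,b,J$ are absolute constants. Apply Theorem 5 with

$$L\asymp\min\{n^{-1}\log N,\ \log(T/n^2)\}.\qquad∎$$

It remains to decide on which individual sets the logarithm occurs. Let $h(c)=\max_{x\in S}c^{\mathsf T}x$ be the support function.

**Theorem 8.** *Let $S$ be compact and convex. If the restriction of $h$ to some line segment is twice continuously differentiable and not affine, then $R_T^{\rm lin}(S)$ has exact order $\sqrt{T\log T}$ as $T\to\infty$, with constants depending on $S$.*

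*Proof.* The hypothesis forces $n\ge2$, and the upper bound is contained in Theorem 7.

After shortening the segment, we may write it as $c_0+zc_1$, $|z|\le2$, where $h_0(z)=h(c_0+zc_1)$ does not vanish and $h_0''>0$. Let $e=\pm1$ be the sign of $h_0$, and put $c(z)=(c_0+zc_1)/|h_0(z)|$. With $\Xi$ as in the preceding proof, take

$$\Phi(x)=\eta\,(\Xi-\lambda c(z))^{\mathsf T}x,$$

where $\eta>0$ is small enough to ensure $|\Phi|\le1$ on $S$. Then (5.1) holds with $p=1$, $m(\lambda)=-\lambda\eta e$, $\sigma(x)=\eta|x|$ and

$$\Delta=\eta\,(e-c(z)^{\mathsf T}x)=\frac{\eta\,Q(x,z)}{|h_0(z)|},\qquad Q(x,z)=h_0(z)-(c_0+zc_1)^{\mathsf T}x\ge0.$$

The second derivative of $Q$ in $z$ is $h_0''$, which lies between positive constants. Thus (5.2a) holds with $\zeta(x)$ the minimizing point of $Q(x,\cdot)$ on $[-1,1]$.

Let $X(z')$ maximize $c(z')^{\mathsf T}x$ over $S$. The nonnegative function $Q(X(z'),\cdot)$ vanishes at $z'$, and hence so does its derivative. This gives (5.2b).

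For (5.2c), let $M$ bound $|\Delta_z|$ and $|\Delta_{zz}|$ on $S\times[-2,2]$. For $|z|\le1$, Taylor's formula with increment $-\Delta_z/M$ and the inequality $\Delta\ge0$ give $\Delta_z^2\le2M\Delta$. This proves (5.2c) outside any fixed neighborhood of $x=0$. In a sufficiently small neighborhood we have $|c(z)^{\mathsf T}x|\le1/2$, so that $\Delta\ge\eta/2$, while $|\Delta_z|\le\eta|c'(z)|\,|x|$. Hence (5.2c) holds there as well.

Theorem 5 now applies with $L$ of order $\log T$. ∎

**Corollary.** *Let $S$ be a nonempty compact convex semialgebraic set. If $S$ is a polytope, then $R_T^{\rm lin}(S)=O(\sqrt T)$. Otherwise $R_T^{\rm lin}(S)$ has exact order $\sqrt{T\log T}$.*

*Proof.* For a polytope, apply (2.1) to the vertices.

In general $h$ is semialgebraic, and is therefore twice continuously differentiable on a dense open set with finitely many components [8]. If its Hessian vanishes throughout that set, then $\nabla h$ takes only finitely many values there. They lie in $S$, and $h(c)=c^{\mathsf T}\nabla h(c)$. By continuity $h$ is the support function of their convex hull, so $S$ is a polytope. In every other case Theorem 8 applies. ∎

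## 6. Computational Remarks and Limitations

The questions of Section 1 now have the following answers. For convex objectives, the finite terms in (4.1) remove a factor $\sqrt{\log T}$ from the earlier bounds, and nothing further can be removed. For linear objectives on a nonpolyhedral semialgebraic convex body, no bound $rH+\kappa T/r$ can hold for all $r$ and $T$ with fixed $H$ and $\kappa$. The logarithm incurred by cutting off an infinite barrier is then a cost of the problem itself.

The method of Theorem 4 solves the convex program (3.3) in every trial, over a net with $T^{O(n)}$ points. We make no claim of computational efficiency. The constant $C(n)$ comes from covering arguments and is not polynomial in $n$, so the joint dependence on $n$ and $T$ for convex objectives is not settled here.

The lower bounds use objectives which change with time. When a single convex function on an interval is observed with noise, an optimization error of order $T^{-1/2}$ is attainable without a logarithm [6].

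## 7. Example

The feasible region of the example in [9] is

$$S=\{x\in E^2:\ x_1-x_2^2\ge0,\ \ 2-x_1-x_2\ge0\}.$$

For $-2\le z\le1$, the linear function $-x_1+2zx_2$ is maximized over $S$ at $(z^2,z)$, so that $h(-1,2z)=z^2$. By Theorems 4, 6 and 8, the regret on $S$ has exact order $\sqrt{T\log T}$, both for linear and for convex objectives.

Now replace the parabolic arc by a fixed inscribed polygonal line, keeping a region with interior. By (2.1), the regret for linear objectives falls to $O(\sqrt T)$. For convex objectives its order remains $\sqrt{T\log T}$.
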